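# Tail ratios of Poisson mixture distributions via Jensen's inequality

Claude

*Autonomous unpublished manuscript*

**Summary.** Poisson mixtures are a standard model for overdispersed counts. Valiquette, Toulemonde, Peyhardi, Marchand and Mortier (2023) found the limit of the ratio of successive tail probabilities of a Poisson mixture for five sets of mixing distributions. We give a short and elementary proof of their theorem. The ratio is written as a mean, and one application of Jensen's inequality settles all the unbounded cases together. The argument only requires the mixing survival function to be of the form $e^{-\beta x+o(x)}$. We then show that this condition is also necessary for the ratio to have a positive limit.

## 1 Introduction

When counts vary more than a Poisson model allows, a common remedy is to let the intensity $\lambda$ be random (Karlis & Xekalaki, 2005). One then needs to know how the tail of $\lambda$ governs the largest counts. Since Anderson (1970), the maxima of a discrete distribution have been classified by the limit of the ratio of two successive tail probabilities: (i) a limit equal to 1 is necessary for belonging to a domain of attraction, (ii) a limit in $(0,1)$ puts the distribution close to the Gumbel domain, and (iii) a null limit makes the sample maximum concentrate on two consecutive integers.

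Positive limits for Poisson mixtures have usually been deduced from an asymptotic equivalent of the probabilities. Willmot (1990) gave one for mixing densities of Gamma type, from which Valiquette et al. (2022) obtained case (ii). Perline (1998) gave one under von Mises conditions, which leads to case (i). Further equivalents for heavy tails are due to Asmussen, Klüppelberg and Sigman (1999), Foss and Korshunov (2000) and Robert and Segers (2008). In a related direction, Miyoshi, Ogura and Maruyama (2011) showed that a long tail is inherited by the mixed Poisson degrees of a random geometric graph.

Our subject is Theorem 1 of Valiquette et al. (2023), which covers the three cases. Its proof handles the three unbounded sets of mixing distributions separately. The first is referred to Perline's theorem. The second uses Stirling's formula, an Abelian theorem (Bingham, Goldie & Teugels, 1987, Theorem 4.1.4) and Karamata's representation. The third uses an adaptation of the Abelian theorem that is not written out. The purpose of this article is to replace these three arguments by a single inequality, which needs no asymptotic equivalent.

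Section 2 recalls the definitions, gives the proof, and then establishes a converse. Section 3 works out some examples, which also show that an intermediate formula of the original proof does not hold as stated. Section 4 concludes.

## 2 Poisson mixture tail ratios

We first fix notation and recall the five sets of mixing distributions. The proof of the theorem is given in full in Section 2.2. Section 2.3 contains complements that the proof does not use.

### 2.1 Theoretical foundations

Let $\lambda$ be a positive random variable with distribution function $F$, survival function $\overline F=1-F$ and right endpoint $x_0\le\infty$, and put $H=-\ln\overline F$. Given $\lambda$, let $X$ be Poisson with mean $\lambda$. We write $F_M$ for the distribution function of $X$, and

$$\overline F_M(n)=P(X>n),\qquad r_n=\frac{\overline F_M(n+1)}{\overline F_M(n)}\in(0,1).$$

We have $P(X>n\mid\lambda)=\int_0^\lambda x^ne^{-x}\,dx/n!$, since both sides vanish at $\lambda=0$ and have the same derivative. Taking expectations gives the classical formula

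$$n!\,\overline F_M(n)=\int_0^\infty x^ne^{-x}\,\overline F(x)\,dx. \tag{1}$$

The Weibull, Gumbel and Fréchet domains of attraction are denoted by $\mathcal D_-$, $\mathcal D_0$ and $\mathcal D_+$. We use extreme value theory only to translate the hypotheses (Gnedenko, 1943). If $F\in\mathcal D_-$, then $x_0<\infty$. Moreover, $F\in\mathcal D_+$ if and only if $x_0=\infty$ and, for some $\alpha>0$,

$$\lim_{x\to\infty}\overline F(sx)/\overline F(x)=s^{-\alpha}\quad\text{for all }s>0. \tag{2}$$

Valiquette et al. (2023) single out three subsets of $\mathcal D_0$.

**Definition 1.** Let $F\in\mathcal D_0$.

- $F\in\mathcal D_0^{\mathcal E}$ (*exponential tail*) if there is $\beta>0$ such that $\overline F(x+y)/\overline F(x)\to e^{-\beta y}$ as $x\to\infty$, for all real $y$.
- $F\in\mathcal D_0^{\mathcal H}$ (*Gumbel hazard condition*) if $F$ has a density $f$ with $f'<0$ near infinity and, as $x\to\infty$, $(\overline F/f)'(x)\to0$ and $x^\delta f(x)/\overline F(x)\to0$ for some $\delta\ge1/2$.
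- $F\in\mathcal D_0^{\mathcal F}$ (*finite tail*) if $x_0<\infty$.

### 2.2 One proof for the Poisson mixture categories

From the three unbounded sets we retain only the following property.

**Definition 2.** A distribution $F$ has **decay rate** $\beta\in[0,\infty)$ if $x_0=\infty$ and $H(x)/x\to\beta$, that is, $\overline F(x)=e^{-\beta x+o(x)}$ as $x\to\infty$.

**Proposition 1.** *If $F\in\mathcal D_0^{\mathcal E}$, then $F$ has decay rate $\beta$, with $\beta$ as in Definition 1. If $F\in\mathcal D_+\cup\mathcal D_0^{\mathcal H}$, then $F$ has decay rate $0$.*

*Proof.* For $\mathcal D_0^{\mathcal E}$, we have $H(n+1)-H(n)\to\beta$. Hence $H(n)/n\to\beta$, and $H(x)/x\to\beta$ because $H$ is monotone. For $\mathcal D_+$, (2) gives $H(2^{n+1})-H(2^n)\to\alpha\ln2$. Hence $H(2^n)=O(n)$, and $H(x)=O(\ln x)$ by monotonicity. For $\mathcal D_0^{\mathcal H}$, we have $H'=f/\overline F\to0$, so $H(x)=o(x)$. ∎

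We can now prove the main result. Formula (3) is Theorem 1 of Valiquette et al. (2023).

**Theorem 1.** *Let $k\ge1$ be an integer. As $n\to\infty$, the ratio $\overline F_M(n+k)/\overline F_M(n)$ tends to $0$ if $x_0<\infty$, and to $(1+\beta)^{-k}$ if $F$ has decay rate $\beta$. In particular,*

$$\lim_{n\to\infty}\frac{\overline F_M(n+k)}{\overline F_M(n)}=\begin{cases}1&\text{if }F\in\mathcal D_+\cup\mathcal D_0^{\mathcal H},\\ (1+\beta)^{-k}&\text{if }F\in\mathcal D_0^{\mathcal E},\\ 0&\text{if }F\in\mathcal D_-\cup\mathcal D_0^{\mathcal F}.\end{cases} \tag{3}$$

*Proof.* By Proposition 1, the first assertion implies (3). The ratio equals $r_n\cdots r_{n+k-1}$, so we may take $k=1$. Let $Y_n$ have density proportional to $x^ne^{-x}\overline F(x)$ on $(0,\infty)$. By (1),

$$E[Y_n]=(n+1)\,r_n. \tag{4}$$

(A) *Finite endpoint.* Since $Y_n\le x_0$, we get $r_n\le x_0/(n+1)\to0$.

(B) *Decay rate $\beta$.* Put $b=1+\beta$, and fix $|t|<1/2$ and $0<\varepsilon<1/2$. As $H(x)/x\to\beta$ and $H$ is bounded on bounded intervals, there is a constant $c$ such that

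$$c^{-1}e^{-(b+\varepsilon)x}\le e^{-x}\,\overline F(x)\le c\,e^{-(b-\varepsilon)x}\qquad\text{for all }x\ge0.$$

By (4), Jensen's inequality and the formula $\int_0^\infty x^ne^{-ax}dx=n!/a^{n+1}$ for $a>0$,

$$e^{t(n+1)r_n}\le E\big[e^{tY_n}\big]=\frac{\int_0^\infty x^ne^{tx}e^{-x}\overline F(x)\,dx}{\int_0^\infty x^ne^{-x}\overline F(x)\,dx}\le c^2\left(\frac{b+\varepsilon}{b-\varepsilon-t}\right)^{n+1}. \tag{5}$$

Let $r$ be any limit point of the bounded sequence $(r_n)$. Take $(n+1)$-th roots in (5), let $n\to\infty$ along a subsequence on which $r_n\to r$, and then let $\varepsilon\to0$. This gives

$$(b-t)\,e^{tr}\le b\qquad\text{for all }|t|<1/2.$$

Equality holds at $t=0$, so the derivative of the left-hand side vanishes there, which means $br=1$. Thus $1/b$ is the only limit point, and $r_n\to(1+\beta)^{-1}$. ∎

The proof is short because the constant $c$, which absorbs all the fine structure of $F$, disappears when roots are taken. Its ingredients are familiar. Identity (4) is the analogue for survival functions of Robbins' (1956) formula for the posterior mean of $\lambda$. Part (A) is the bound of Valiquette et al. (2023), written as a mean. Part (B) is a direct form of the convexity argument used in large deviations to deduce the limit of a mean from the limit of a cumulant generating function (see Ellis, 1985). Our contribution is to observe that this argument, applied to $Y_n$, covers all the unbounded cases.

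### 2.3 Asymptotic behaviour of the mixing tail

The variables $Y_n$ also carry information back from $F_M$ to $F$. We use them to show that Definition 2 cannot be weakened.

**Proposition 2.** *Suppose that $r_n\to r=(1+\beta)^{-1}$ with $\beta\in[0,\infty)$. Then, for $0<u<r<v$,*

$$(1+o(1))\,e^{\beta un}\,\overline F(vn)\le(1+\beta)^{n+1}\,\overline F_M(n)\le(1+o(1))\,e^{\beta vn}\,\overline F(un). \tag{6}$$

*Proof.* By (1), $E[Y_n^2]=(n+1)(n+2)r_nr_{n+1}$. Together with (4), this shows that $Y_n/n\to r$ in mean square. The same holds for $Z_n/n$, where $Z_n$ is Gamma with shape $n+1$ and rate $1+\beta$. So each of $Y_n$ and $Z_n$ lies in $J_n=[un,vn]$ with probability tending to 1. Comparing their densities gives

$$(1+\beta)^{n+1}\,\overline F_M(n)\,P(Y_n\in J_n)=E\big[e^{\beta Z_n}\overline F(Z_n)\,\mathbf 1_{\{Z_n\in J_n\}}\big].$$

Finally, $e^{\beta un}\overline F(vn)\le e^{\beta x}\overline F(x)\le e^{\beta vn}\overline F(un)$ for $x\in J_n$. ∎

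The resulting characterization is in the spirit of the exponential Tauberian theorems surveyed by Bingham (2008). We do not know of an earlier statement for Poisson mixtures.

**Theorem 2.** *Let $\beta\in[0,\infty)$. Then $r_n\to(1+\beta)^{-1}$ if and only if $F$ has decay rate $\beta$.*

*Proof.* Sufficiency is part of Theorem 1. Conversely, let $r_n\to r=(1+\beta)^{-1}$. Then $x_0=\infty$ by Theorem 1. Summing $\ln[(1+\beta)r_j]$ over $j<n$ shows that the middle term of (6) is $e^{o(n)}$. Taking logarithms in (6), we obtain

$$\liminf_{n\to\infty}\frac{H(vn)}{vn}\ge\frac{\beta u}{v},\qquad\limsup_{n\to\infty}\frac{H(un)}{un}\le\frac{\beta v}{u}.$$

Since $H$ is monotone, the same bounds hold for the lower and upper limits of $H(x)/x$. Let $u$ and $v$ tend to $r$. ∎

In the course of their proof, Valiquette et al. (2023) also show that the Fréchet domain is preserved; see as well Robert and Segers (2008, Section 6). This is recovered from (6).

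**Corollary 1.** *If $F\in\mathcal D_+$, then $\overline F_M(x)\sim\overline F(x)$ and $F_M\in\mathcal D_+$.*

*Proof.* By Theorem 1, (6) holds with $\beta=0$. By (2), all limit points of $\overline F_M(n)/\overline F(n)$ then lie in $[v^{-\alpha},u^{-\alpha}]$ whenever $0<u<1<v$. Hence $\overline F_M(n)\sim\overline F(n)$. For large real $x$ we have $\overline F(x)\le\overline F(\lfloor x\rfloor)\le\overline F(ux)$, so (2) also gives $\overline F(\lfloor x\rfloor)\sim\overline F(x)$. Therefore $\overline F_M(x)=\overline F_M(\lfloor x\rfloor)\sim\overline F(x)$, and $\overline F_M$ satisfies (2). ∎

The same authors ask for an extension of (3) to *Weibull tails*, for which $H(x)=x^\tau C(x)$ with $\tau>0$ and $C$ slowly varying. For these, $H(x)/x$ tends to $0$ if $\tau<1$ and to $\infty$ if $\tau>1$ (Bingham et al., 1987, Proposition 1.3.6).

**Corollary 2.** *Let $F$ have a Weibull tail and let $\beta\in[0,\infty]$. Then $r_n\to(1+\beta)^{-1}$ if and only if $H(x)/x\to\beta$. In particular, $r_n\to1$ if $\tau<1$, and $r_n\to0$ if $\tau>1$.*

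*Proof.* By Theorem 2, only $\beta=\infty$ remains. Suppose that $H(x)/x\to\infty$, and fix $t>0$. Since $H(x)-H(x/2)\sim(1-2^{-\tau})H(x)$, there is a constant $c$ such that $e^{tx}e^{-x}\overline F(x)\le c\,e^{-x/2}\overline F(x/2)$ for all $x\ge0$. Jensen's inequality and the substitution $x=2y$ give

$$e^{t(n+1)r_n}\le E\big[e^{tY_n}\big]\le c\,2^{n+1}.$$

Thus $\limsup r_n\le(\ln2)/t$ for every $t>0$, and $r_n\to0$.

Conversely, if $r_n\to0$, then $E[e^{s\lambda}]=E[(1+s)^X]<\infty$ for all $s>0$. Markov's inequality then gives $H(x)/x\to\infty$. ∎

## 3 Illustrative examples

This section compares the two proofs on mixing distributions for which the calculations can be done by hand.

### 3.1 Mixing distributions with an exponential tail

For $\overline F(x)=C(e^x)e^{-\beta x}$ with $C$ slowly varying, the arXiv version of Valiquette et al. (2023) deduces the middle line of (3) from

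$$\overline F_M(n)\sim C(e^n)(1+\beta)^{-(n+1)}. \tag{7}$$

This equivalence fails in general. For the Gamma$(2,\beta)$ distribution, $C(e^x)=1+\beta x$, and (1) gives

$$\overline F_M(n)=\frac{1+\beta(n+2)}{(1+\beta)^{n+2}}.$$

The left side of (7) divided by the right side therefore tends to $(1+\beta)^{-1}$.

The discrepancy can even be unbounded. Take $\overline F(x)=e^{-\beta x-\sqrt x}$ with $\beta>0$, and let $Z_n$ be as in the proof of Proposition 2. By convexity,

$$(1+\beta)^{n+1}\,\overline F_M(n)=E\big[e^{-\sqrt{Z_n}}\big]\ge e^{-\sqrt{(n+1)/(1+\beta)}},$$

which is of larger order than $C(e^n)=e^{-\sqrt n}$. The conclusion (3) is unaffected, since our proof does not use (7).

### 3.2 A mixing distribution outside the five sets

Let $\overline F(x)=e^{-x-\sin x}$ for $x\ge0$. Its support is unbounded and its decay rate is 1, which excludes every set except $\mathcal D_0^{\mathcal E}$. That set is excluded too, because $\overline F(x+\pi)/\overline F(x)=e^{-\pi+2\sin x}$ has no limit. Theorem 1 nevertheless applies and gives $r_n\to1/2$.

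## 4 Conclusion and perspectives

The tail ratio of a Poisson mixture is a normalized mean, and Jensen's inequality determines its limit from the decay rate of the mixing distribution alone. This proves the theorem of Valiquette et al. (2023) under a weaker hypothesis, which is exactly the condition for a positive limit. In case (i), the limit remains only a necessary condition for $F_M$ to lie in a domain of attraction. Membership of the Gumbel domain still calls for finer results such as those of Perline (1998).

We obtained a null limit for finite endpoints and for Weibull tails with $H(x)/x\to\infty$. A natural next step is to characterize all the mixing distributions that lead to this last case.
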